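# BERNSTEIN-TYPE ESTIMATION OF A MULTIVARIATE DENSITY: THE CRITICAL DIMENSION IS TWO

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a distribution $\mu$ with density $f$. On the line, the quantile function of $\mu$ can be estimated by the Bernstein polynomial of the order statistics,

$$\mathcal B_n(t)=\sum_{i=1}^n X_{(i)}\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i},\tag{1}$$

and the density by

$$\widehat f_n(x)=1/\mathcal B_n'(t),\qquad x=\mathcal B_n(t).\tag{2}$$

Formula (2) contains no bandwidth. It closes the paper of Lee, Shevlyakov and Vilchevsky [1], where the expectation of (1) is expanded for quantile functions with a bounded fourth derivative. Smooth quantile functions were also treated by Cheng [2].

Hjort and Petrone [3] studied (2) and showed that (1) is a posterior mean. Let $W$ be uniformly distributed on the simplex $\{w_i>0,\ \sum w_i=1\}$, independently of the sample, and put

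$$\mu_W=\sum_{i=1}^nW_i\delta_{X_i}.$$

This is the Bayesian bootstrap [4]. Polynomial (1) is the average over $W$ of the quantile function of $\mu_W$.

The same construction makes sense in $\mathbb R^d$. Let $\lambda$ be Lebesgue measure and $\Omega=(0,1)^d$. The *quantile map* of a distribution $\nu$ is the gradient of a convex function on $\Omega$, called the *potential*, that carries $\lambda|_\Omega$ to $\nu$ [5, 6]. Write $T_W=\nabla\varphi_W$ for the quantile map of $\mu_W$, and $E_W$, $P_W$ for expectation and probability over the weights alone. Define

$$\mathcal B_n(u)=E_WT_W(u),\qquad \widehat f_n(\mathcal B_n(u))=1/\det\nabla\mathcal B_n(u).\tag{3}$$

Each $T_W$ takes only $n$ values, so all the smoothing in (3) comes from the posterior uncertainty. We show that whether this smoothing suffices depends on the dimension.

- For $d\le2$ and an arbitrary density, $\|\widehat f_n-f\|_1\to0$ almost surely if and only if $E\log(1+|X_1|)<\infty$ (Theorem 1).
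- For $d\ge3$ and every compactly supported density, however smooth, $\widehat f_n$ is inconsistent in $L_1$ (Theorem 2).

The convergence results in [5–8] concern estimated transport maps and their potentials. Estimator (3) depends on the Jacobian, which those results do not control. We know of no earlier result on (3) for $d\ge2$, nor of a consistency theorem for (2) without regularity assumptions.

The plane is known to be exceptional in optimal matching. The displacement there exceeds the distance between neighboring points by a factor of order $\sqrt{\log n}$ [9, 10], and there is no stationary cyclically monotone Poisson matching [11]. Our proof of consistency combines the logarithmic cutoff familiar from proofs of the Mermin–Wagner theorem [12] with an energy estimate of the kind used for finite volume schemes [13]. Lemma 3 below is a qualitative counterpart, for arbitrary densities, of the linearization results of [14].

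We use the following standard properties. Here $D$ is the distributional derivative, $\Delta\psi=\operatorname{tr}D^2\psi$, $B(u,r)$ is an open ball, and $B_r=B(0,r)$. Convergence of convex functions is always locally uniform. It implies convergence of the gradients almost everywhere and vague convergence of the Hessian measures.

**(Q1)** The quantile map exists and is unique almost everywhere [15]. For compactly supported $\nu$ it maximizes $\int u\cdot x$ over all couplings of $\lambda|_\Omega$ and $\nu$. Weak convergence of distributions implies convergence of the potentials, normalized at the center of $\Omega$. (Tightness and monotonicity bound the gradients locally, and uniqueness identifies the limit.)

**(Q2)** For convex $\psi$ and almost every $u$,
$$\partial\psi(u+z)=\nabla\psi(u)+\nabla^2\psi(u)z+o(|z|),$$
where $\nabla^2\psi$ is the density of the absolutely continuous part of the nonnegative matrix measure $D^2\psi$ [16, Chapter 14].

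**(Q3)** If the gradient of a convex $\psi$ carries a density $f_0$ to a density $f_1$, then $f_1(\nabla\psi)\det\nabla^2\psi=f_0$ almost everywhere on $\{f_0>0\}$ [17].

**(Q4)** If $\psi$ is convex on $B(u,2r)$, then
$$\operatorname{diam}\partial\psi\big(\overline{B(u,r)}\big)\le Cr^{1-d}\Delta\psi(B(u,2r)).$$
This follows from the Poincaré inequality and the interior gradient bound for convex functions [18, §6.3]. Conversely, for a bounded open convex set $O$, the mass $\Delta\psi(O)$ is at most the perimeter of $O$ times $\sup_O|\nabla\psi|$.

**(Q5)** Let $X_1,\dots,X_n$ be distinct. Put $\varphi_p(u)=\max_i(u\cdot X_i+p_i)$, and let $L_i\subset\Omega$ be the cell where the $i$th term is maximal. The vectors $p$ for which all cells have positive volume, taken modulo constants, form an open set $\mathcal P$. The map $p\mapsto w=(\lambda(L_i))_i$ is a $C^1$ diffeomorphism of $\mathcal P$ onto the open simplex. Along a differentiable path,

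$$\sum_iv_i\dot w_i=\mathcal E(\dot p,v),\qquad 
\mathcal E(b,v)=\sum_{i<j}\frac{\mathcal H^{d-1}(L_i\cap L_j)}{|X_j-X_i|}(b_j-b_i)(v_j-v_i)\tag{4}$$

for every $v\in\mathbb R^n$ [19].

## 2. The Bernstein-type maps for multivariate samples

Let $\varphi$ be the potential of $\mu$, and put

$$Q=\nabla\varphi,\qquad A=\nabla^2\varphi,\qquad q_u(z)=\tfrac12\,z\cdot A(u)z.$$

By (Q3), $f(Q)\det A=1$, so $A$ is positive definite almost everywhere. Unless stated otherwise, $U$ is uniform on $\Omega$ and independent of the sample and the weights. Symmetric matrices are compared as quadratic forms.

The first four assertions hold in every dimension. We start by checking that (3) defines a probability density.

**Lemma 1.** *If $n\ge d+1$, then almost surely $\mathcal B_n$ carries $\lambda|_\Omega$ to an absolutely continuous distribution, whose density $\widehat f_n$ satisfies* (3) *for almost every $u$.*

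**Proof.** Almost surely the observations are distinct and lie in no hyperplane. By (Q5), the vector $p$ corresponding to $W$ has a positive continuous density on $\mathcal P$.

Let $B(u_0,4\delta)\subset\Omega$. For $p_i=-u_0\cdot X_i-\varepsilon|X_i|^2/2$ with small $\varepsilon>0$, every cell meets $B(u_0,\delta)$ in positive volume. The same holds for all $p$ in a small closed ball $N$ around this vector. For these $p$ the matrix $D^2\varphi_p(B(u_0,\delta))$ is positive definite, since a null vector $a$ would make all $a\cdot X_i$ equal.

Adding $(y\cdot X_i)_i$ to $p$ replaces $\varphi_p$ by $\varphi_p(\cdot+y)$. If $(p,y)$ is uniform on $N\times B_{2\delta}$, the resulting vector has a bounded density with compact support in $\mathcal P$. Hence, on $B(u_0,\delta)$,

$$D\mathcal B_n\ge c\left(\int_ND^2\varphi_p(B(u_0,\delta))\,dp\right)\lambda\ge c'I\lambda,\qquad c'>0.$$

Thus $\mathcal B_n$ is the gradient of a locally strongly convex function, and preimages of null sets are null. It remains to apply (Q3). ∎

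**Lemma 2.** *Let random vectors $Y_n$, $Y$ have densities $f_n$, $f$, and let $Y_n\to Y$ in probability. The following are equivalent:*

(i) $\|f_n-f\|_1\to0$;

(ii) $f_n(Y_n)\to f(Y)$ *in probability;*

(iii) $(f_n(Y_n)-f(Y))_+\to0$ *in probability.*

**Proof.** Under either (i) or (iii), $\limsup_nP(Y_n\in N)$ is uniformly small over sets $N$ of small Lebesgue measure. For (iii) this follows from
$$P(Y_n\in N)\le t\lambda(N)+P(f_n(Y_n)>t).$$
By Lusin's theorem, $f$ agrees with a continuous function outside such a set. Therefore $f(Y_n)\to f(Y)>0$ in probability. The relations

$$E\left|1-\frac{f(Y_n)}{f_n(Y_n)}\right|\le\|f_n-f\|_1=2E\left(1-\frac{f(Y_n)}{f_n(Y_n)}\right)_+$$

now give (i)⇒(ii) and (iii)⇒(i). The implication (ii)⇒(iii) is immediate. ∎

Next we show that a quantile map is asymptotically affine on any small scale at which its distribution looks like $f$.

**Lemma 3.** *Let distributions $\nu_n$ have potentials $\varphi_n$. Suppose that moving the mass of $\nu_n$ by distances at most $\ell_n$ produces a density $f_n$ with $\|f_n-f\|_1\to0$. If $h_n\to0$ and $\ell_n/h_n\to0$, then*

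$$\Phi_n(z)=h_n^{-2}\big[\varphi_n(U+h_nz)-\varphi_n(U)-h_n\nabla\varphi_n(U)\cdot z\big]\tag{5}$$

*converges to $q_U$ in probability. The same holds for random $\nu_n$, independent of $U$, if $\|f_n-f\|_1\to0$ in probability.*

**Proof.** The random case follows from the deterministic one by passing to almost surely convergent subsequences.

By (Q1), $D^2\varphi_n\to D^2\varphi$ vaguely. For nonnegative $\chi\in C_c(\Omega)$ and $\omega\in C_c(\mathbb R^d)$, Fubini's theorem gives

$$E\left[\chi(U)\int\omega\,dD^2\Phi_n\right]\longrightarrow\int\omega\,d\lambda\int\chi\,dD^2\varphi.$$

Together with (Q4), this shows that the functions $\Phi_n$ are tight. Let $(U,A(U),\Phi)$ be a subsequential limit in distribution of $(U,A(U),\Phi_n)$. Applying Fatou's lemma and taking absolutely continuous parts, we get

$$E\left[\int\omega\,dD^2\Phi\ \Big|\ U\right]\le A(U)\int\omega\,d\lambda.\tag{6}$$

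Now we bound $\det\nabla^2\Phi$ from below. Put $\beta=f\circ Q=1/\det A$. There is a Markov kernel $\pi_n(u,dy)$, concentrated on $|y-\nabla\varphi_n(u)|\le\ell_n$, which carries $\lambda|_\Omega$ to $f_n$. If $Y_n$ has conditional law $\pi_n(U,\cdot)$, then $f_n(Y_n)\to\beta(U)$ in probability by Lemma 2.

Fix $R,\varepsilon>0$. The measure $\int_{B_R}\pi_n(U+h_nz,\cdot)\,dz$ is bounded by $h_n^{-d}f_n\lambda$. Its mass on $\{f_n>\beta(U)+\varepsilon\}$ tends to zero in probability, because $\beta(\cdot+h_nz)\to\beta$ in measure. Rescale the remaining mass by $y\mapsto(y-\nabla\varphi_n(U))/h_n$. The image has density at most $\beta(U)+\varepsilon$, and the rescaled point is within $\ell_n/h_n$ of $\nabla\Phi_n(z)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain

$$\int_{B_R}\omega(\nabla\Phi(z))\,dz\le\beta(U)\int\omega\,d\lambda.$$

By (Q3), $\det\nabla^2\Phi\ge\det A(U)$ almost everywhere.

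The arithmetic–geometric mean inequality gives $\operatorname{tr}(A(U)^{-1}\nabla^2\Phi)\ge d$, with equality only if $\nabla^2\Phi=A(U)$. By (6), equality holds and $D^2\Phi$ has no singular part. Since $\Phi\ge0=\Phi(0)$, we conclude that $\Phi=q_U$. Hence the distance between $\Phi_n$ and $q_U$ tends to zero in probability. ∎

**Lemma 4.** (a) *Almost surely, for every weak neighborhood $\mathcal N$ of $\mu$ there is $c>0$ such that $P_W(\mu_W\notin\mathcal N)\le e^{-cn}$ for all large $n$.*

(b) *If*
$$E\log(1+|X_1|)<\infty,\tag{7}$$
*then almost surely $\max_{i\le n}|X_i|\le e^{o(n)}$ and $\mathcal B_n\to Q$ almost everywhere.*

(c) *Let $f_{W,\ell}$ be the histogram of $\mu_W$ on a cubic grid of mesh $\ell$. If $\ell_n\to0$ and $n\ell_n^d\to\infty$, then $E_W\|f_{W,\ell_n}-f\|_1\to0$ in mean and almost surely.*

**Proof.** Write $W_i=\xi_i/\sum\xi_j$ with independent standard exponential $\xi_i$. For bounded $g$, Chernoff's inequality shows that $\sum W_ig(X_i)$ differs from $n^{-1}\sum g(X_i)$ by a fixed amount only with exponentially small probability. The empirical distributions converge weakly almost surely, which proves (a).

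The bound in (b) follows from the Borel–Cantelli lemma. The convergence follows from this bound, (a) and (Q1).

Part (c) follows the usual histogram argument [20]. The histogram of $\mu$ tends to $f$ in $L_1$. For each cube $H$ of the grid,
$$E|\mu_W(H)-\mu(H)|\le\min\{2\mu(H),\ (2\mu(H)/n)^{1/2}\}.$$
The cubes meeting a fixed ball contribute $O((n\ell_n^d)^{-1/2})$, and the other cubes contribute at most twice the mass outside that ball. This proves convergence in mean. Changing one observation changes $E_W\|f_{W,\ell_n}-f\|_1$ by at most $2/n$, so the bounded differences inequality gives almost sure convergence. ∎

Lemmas 3 and 4 control the averages of $DT_W$ over balls much larger than $n^{-1/d}$. The question is whether $D\mathcal B_n$ oscillates below this scale. In dimensions one and two it does not.

**Theorem 1.** *Let $d\le2$ and let $f$ be any probability density on $\mathbb R^d$. If* (7) *holds, then almost surely*

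$$\|\widehat f_n-f\|_1\to0,\qquad \nabla\mathcal B_n\to\nabla Q\ \text{ in measure on }\Omega.$$

*If* (7) *fails, then almost surely the distributions $\widehat f_n\lambda$ do not converge to $\mu$, even weakly.*

**Proof.** Assume (7), and fix a sample sequence satisfying Lemma 4(a), (b). For a measure $\sigma$, put $\operatorname{Av}_h\sigma(u)=\sigma(B(u,h))/\lambda(B_h)$. Steps 1–4 prove that, for each fixed $\Lambda>0$,

$$\nabla\mathcal B_n-\operatorname{Av}_hD\mathcal B_n\to0\quad\text{in measure},\qquad h=\Lambda n^{-1/d}.\tag{8}$$

The idea is that a slight change in the law of the weights translates all the cells near a given point.

*Step 1. Localization.* Take a point $u_0$ at which (Q2) holds for $\varphi$ and $A(u_0)>0$. Translate the coordinates so that $u_0=Q(u_0)=0$, and write $A_0=A(u_0)$. Fix a unit vector $a$, a number $\eta\in(0,1)$, and $K\ge1$ with $e^K>2\|A_0\|+1$. Constants $C$ may depend on $d$ and $A_0$, and constants $C_K$ also on $K$. Neither depends on $\eta$, $n$, or the radius $\delta$ chosen below.

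Let $\chi$ be a fixed smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put

$$\tau(x)=(a\cdot x)\,\chi\!\left(\frac1K\log\frac{|x|}\delta\right),\qquad g=-\operatorname{tr}(A_0\nabla^2\tau).$$

Then $\operatorname{div}_u[(\nabla\tau)(A_0u)]=-g(A_0u)$. The Hessian of $\tau$ vanishes outside the annulus $e^K\delta\le|x|\le e^{2K}\delta$, and on it $|\nabla^2\tau|\le C/(K|x|)$. Since $d\le2$,

$$|\nabla^2\tau|\le C/\delta,\qquad|\nabla g|\le C/\delta^2,\qquad\int g(A_0u)^2du\le\frac CK\,\delta^{d-2}.\tag{9}$$

Let $\alpha$ be the least eigenvalue of $A_0$, and put $R=(e^{2K}+2)/\alpha$ and $O=B_{R\delta}$. Call $W$ *regular* if

$$|x-A_0u|\le\eta\delta\qquad\text{for all }u\in\overline O,\ x\in\partial\varphi_W(u).\tag{10}$$

For all sufficiently small $\delta$, the potential $\varphi$ satisfies this inequality with $\eta/2$. Fix such a $\delta$. By (Q1) and the closedness of subdifferentials under convergence, (10) holds whenever $\mu_W$ lies in a certain weak neighborhood of $\mu$. Thus $W$ is regular except with probability $e^{-cn}$.

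For regular $W$, monotonicity along rays gives $|x|>e^{2K}\delta$ whenever $x\in\partial\varphi_W(u)$ and $u\notin O$. The same holds for $\varphi$. Moreover, by (Q4),

$$\Delta\varphi_W(O)\le C_K\delta^d,\qquad\Delta\varphi_W(B_{2\delta})\le C\delta^d.\tag{11}$$

For every $W$ we have $\Delta\varphi_W(\Omega)\le2d\max_i|X_i|\le e^{o(n)}$.

*Step 2. Variation of the weights.* For $v\in\mathbb R^n$, let $\tilde v$ be the function equal to $v_i$ on $L_i$. The unit normal from $L_i$ to $L_j$ is $n_{ij}=(X_j-X_i)/|X_j-X_i|$. Hence

$$D\tilde v=\sum_{i<j}(v_j-v_i)\,n_{ij}\,\mathcal H^{d-1}|_{L_i\cap L_j},\qquad
\Delta\varphi_W=\sum_{i<j}|X_j-X_i|\,\mathcal H^{d-1}|_{L_i\cap L_j}.$$

By the Cauchy–Schwarz inequality, for every Borel set $N\subset\Omega$,

$$|D\tilde v|(N)^2\le\mathcal E(v,v)\,\Delta\varphi_W(N).\tag{12}$$

This bound requires no information about the shapes of the cells.

Let $J=\{i:|X_i|\le e^{2K}\delta\}$, which is nonempty for large $n$. We may write $W_i=\theta\xi_i/\sum_{j\in J}\xi_j$ for $i\in J$, where $\theta=1-\sum_{i\notin J}W_i$ and the $\xi_i$ are standard exponential variables, independent of one another and of $(W_i)_{i\notin J}$. The symbol $E_W$ now includes these variables.

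Replace $\xi_i$ by $\xi_ie^{sg(X_i)}$, keeping the weights outside $J$ fixed. This defines paths $W(s)$ and $p(s)$. Put $b=\dot p(0)$ and $V=\bigcup_{i\in J}L_i$, and let $\bar g$ be the mean of $g\circ T_W$ over $V$. By (4),

$$\mathcal E(b,v)=\int\tilde v\,y\,d\lambda,\qquad y=(g\circ T_W-\bar g)\mathbf 1_V,\qquad\int y\,d\lambda=0.\tag{13}$$

Take $v=b$, and use (12) and the Poincaré inequality for functions of bounded variation on $\Omega$. Uniformly in $W$,

$$|D\tilde b|(\Omega)\le C\|g\|_\infty\Delta\varphi_W(\Omega)\le e^{o(n)}.\tag{14}$$

The derivative of $\varphi_{p(s)}$ at $s=0$ is $\tilde b$ almost everywhere. Hence, for a smooth vector field $\zeta$ with compact support in $\Omega$,

$$\frac d{ds}\Big|_{s=0}\int\zeta\cdot T_{W(s)}\,d\lambda=\int\zeta\cdot dD\tilde b.$$

Bound (14) holds along the whole path, so we may differentiate under $E_W$. We may also differentiate the density of the rescaled exponential variables. Comparing the two results gives

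$$E_WD\tilde b=G\lambda,\qquad G(u)=E_W[S\,T_W(u)],\qquad S=\sum_{i\in J}g(X_i)(\xi_i-1).\tag{15}$$

*Step 3. The variation is locally a translation.* Let $W$ be regular, and put $t_i=\tau(X_i)$ and $e=b-t$. By (13) and integration by parts,

$$\mathcal E(e,v)=\int\tilde v(u)\,[y(u)-g(A_0u)]\,du+\left[\int(\nabla\tau)(A_0u)\cdot dD\tilde v(u)-\mathcal E(t,v)\right].\tag{16}$$

Consider the first term. We have $B_{2\delta}\subset V\subset O$, and $g\circ T_W$ vanishes outside $V$. Also $\int g(A_0u)\,du=0$, and $|g(T_W(u))-g(A_0u)|\le C\eta/\delta$ on $O$. It follows that $|\bar g|\le C_K\eta/\delta$. Thus $y-g(A_0\,\cdot)$ vanishes outside $O$, has integral zero, and is bounded by $C_K\eta/\delta$. By the Poincaré inequality on $O$, the first term is at most $C_K\eta|D\tilde v|(O)$ in absolute value.

For the second term, write
$$\frac{t_j-t_i}{|X_j-X_i|}=\nabla\tau(x_{ij})\cdot n_{ij},\qquad x_{ij}\in[X_i,X_j].$$
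If $u\in L_i\cap L_j$, this segment lies in $\partial\varphi_W(u)$. For $u\in O$, therefore, (9) and (10) give $|\nabla\tau(x_{ij})-\nabla\tau(A_0u)|\le C\eta$. For $u\notin O$ both gradients vanish. The second term is thus at most $C\eta|D\tilde v|(O)$ in absolute value.

Setting $v=e$ in (16) and using (11) and (12), we get

$$|D\tilde e|(O)\le C_K\eta\delta^d.$$

On $B_{2\delta}$ we have $\tilde t=a\cdot T_W$. By (14), the weights that are not regular contribute at most $e^{-cn+o(n)}$ to $E_W|D\tilde b-(DT_W)a|(B_{2\delta})$. Consequently (15) yields

$$\limsup_n\big|(D\mathcal B_n)a-G\lambda\big|(B_{2\delta})\le C_K\eta\delta^d.\tag{17}$$

*Step 4. The function $G$ varies slowly.* By (9) and by (10) for $\varphi$,

$$\frac1nE_WS^2=\frac1n\sum_{i=1}^ng(X_i)^2\longrightarrow\int_\Omega g(Q(u))^2du\le\left(\frac CK+C_K\eta\right)\delta^{d-2}.$$

By (11), (15) and the Cauchy–Schwarz inequality,

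$$|DG|(B_{2\delta})\le(E_WS^2)^{1/2}\,(C\delta^d+o(1)).$$

For $h<\delta$ we also have $\int_{B_\delta}|G-\operatorname{Av}_h(G\lambda)|\,d\lambda\le h|DG|(B_{2\delta})$. Now $h\sqrt n=\Lambda$ if $d=2$, and $h\sqrt n\to0$ if $d=1$. In both cases (17) gives

$$\limsup_n\ \delta^{-d}\int_{B_\delta}\big|(\nabla\mathcal B_n-\operatorname{Av}_hD\mathcal B_n)a\big|\,d\lambda\le C_K\eta+C\Lambda\left(\frac CK+C_K\eta\right)^{1/2}.$$

Let $\delta\to0$, then $\eta\to0$, and finally $K\to\infty$. The right-hand side tends to zero. This holds for every $a$ and almost every $u_0$. By the Lebesgue differentiation theorem, every weak-star limit in $L_\infty(\Omega)$ of $\min\{1,|\nabla\mathcal B_n-\operatorname{Av}_hD\mathcal B_n|\}$ is zero. This proves (8).

*Step 5. Consistency.* Relation (8) holds almost surely for each integer $\Lambda$. A diagonal choice and the Borel–Cantelli lemma give a deterministic sequence $\Lambda_n\to\infty$ such that $h_n=\Lambda_nn^{-1/d}\to0$ and (8) still holds almost surely with $h=h_n$.

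Apply Lemma 4(c) with mesh $\sqrt{\Lambda_n}\,n^{-1/d}$, and then Lemma 3 conditionally on the sample. We find that $\operatorname{Av}_{h_n}DT_W(U)\to A(U)$ in conditional probability. These matrices are nonnegative. Averaging over $W$ and using (8), we therefore obtain

$$\nabla\mathcal B_n\ge A-\varepsilon_nI,\qquad\varepsilon_n\to0\ \text{ in measure}.\tag{18}$$

By (3), condition (iii) of Lemma 2 holds for $Y_n=\mathcal B_n(U)$ and $Y=Q(U)$. Hence $\|\widehat f_n-f\|_1\to0$. Condition (ii) then gives $\det\nabla\mathcal B_n\to\det A$ in measure. Together with (18), this implies $\nabla\mathcal B_n\to A$ in measure.

*Step 6. Necessity of* (7). Let $\Omega'$ be the cube of volume $5/6$ concentric with $\Omega$. The event $\{W_1\ge1/3,\ W_n\ge1/3\}$ has probability $3^{1-n}$. On this event both $L_1$ and $L_n$ meet $\Omega'$ in volume at least $1/6$. The Poincaré inequality gives

$$\operatorname{tr}D\mathcal B_n(\Omega')\ge c\,3^{-n}|X_n-X_1|.$$

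If (7) fails, then almost surely $|X_n|>4^n$ infinitely often, so the left-hand side is unbounded. By (Q1), weak convergence is impossible. ∎

**Example 1.** For $d=1$, order the observations. The partial sums of the weights are distributed as the order statistics of $n-1$ uniform variables. Hence $T_W(t)=X_{(i)}$ with probability $\binom{n-1}{i-1}t^{i-1}(1-t)^{n-i}$, and (3) reduces to (1) and (2). Theorem 1 thus describes exactly the densities for which (2) is strongly consistent in $L_1$. In dimensions one and two, it covers Cauchy densities and uniform densities on nowhere dense compact sets of positive measure.

We turn to higher dimensions. Here the cells fluctuate too little to erase the accidental clusters of the sample.

**Theorem 2.** *Let $d\ge3$ and let $f$ be any compactly supported probability density on $\mathbb R^d$. Then*

$$\liminf_{n\to\infty}E\|\widehat f_n-f\|_1>0.$$

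*In particular, no subsequence of $\widehat f_n$ converges to $f$ in $L_1$ in probability.*

**Proof.** Put $r=n^{-1/d}$. Constants may now depend on $f$.

*Step 1. The variables $(T_W(U)-Q(U))/r$ are tight.* Let $U',U_1',\dots,U_n'$ be independent and uniform on the torus $\mathbb R^d/(2\mathbb Z)^d$. Let $V'$ be the image of $U'$ under the quadratic optimal transport map from the uniform law to $\sum W_i\delta_{U_i'}$. By translation invariance, $Z=\operatorname{dist}(U',V')$ is independent of $U'$.

We estimate $EZ^2$ by the smoothing method of [10]. Convolution with the heat kernel at time $r^2$ moves a measure by at most $Cr$ in quadratic Wasserstein distance. The distance of any probability density from the uniform one is at most twice the $\dot H^{-1}$ norm of their difference [21]. Each nonconstant Fourier coefficient of $\sum W_i\delta_{U_i'}$ has mean square $2/(n+1)$. Since $d\ge3$,

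$$EZ^2\le Cr^2+\frac Cn\sum_{k\in\mathbb Z^d\setminus\{0\}}\frac{e^{-cr^2|k|^2}}{|k|^2}\le Cr^2.$$

Fold the torus onto the cube by replacing each coordinate by its distance to $2\mathbb Z$. This produces independent uniform points $U,U_i$ and a point $V$ with $|U-V|\le Z$. We may take $X_i=Q(U_i)$. Given the $U_i'$ and the weights, $(U,Q(V))$ is a coupling of $\lambda|_\Omega$ and $\mu_W$.

Since $\mu$ has compact support, $\varphi$ extends to a Lipschitz convex function on $\mathbb R^d$. Let $\varphi^*$ be its convex conjugate, and put $\gamma(u,x)=\varphi(u)+\varphi^*(x)-u\cdot x$. By (Q4),

$$\gamma(U,Q(V))=\varphi(U)-\varphi(V)-Q(V)\cdot(U-V)\le CZ^{2-d}\Delta\varphi(B(U,2Z)).$$

The variable $Z$ is bounded and independent of $U$. Integrating first over $U$ and using the optimality in (Q1), we get

$$E\gamma(U,T_W(U))\le E\gamma(U,Q(V))\le CEZ^2\le Cr^2.$$

For almost every $u$, property (Q2) and the Lipschitz bound give
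$$\varphi(u+z)\le\varphi(u)+Q(u)\cdot z+C(u)|z|^2\qquad\text{for all }z,$$
with $C(u)<\infty$. Hence $\gamma(u,x)\ge|x-Q(u)|^2/(4C(u))$, and tightness follows.

*Step 2. Insertion of a cluster.* Suppose that $E\|\widehat f_n-f\|_1\to0$ along a subsequence, and take all limits along it. Fix an integer $M\ge1$ and put $h=(M/n)^{1/d}$. Let $\overline\Phi_n$ be the rescaling (5), at scale $h$, of the potential $E_W\varphi_W$. By Lemma 3 with $\ell_n=0$,

$$\overline\Phi_n\to q_U\quad\text{in probability}.\tag{19}$$

Define another law $P^*$ as follows. Given $U$, draw the first $n-M$ observations from $\mu$ and the last $M$ from $\mu$ conditioned on $H=B(Q(U),r)$, all independently. On events depending only on $U$ and the unordered sample, the density of $P^*$ with respect to the original law is

$$\binom NM\Big/\left[\binom nM\mu(H)^M\right],$$

where $N$ is the number of observations in $H$. Almost surely $n\mu(H)\to\lambda(B_1)f(Q(U))\in(0,\infty)$. The displayed density is therefore tight under $P^*$, and so (19) holds under $P^*$ as well.

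By a diagonal argument, (19) remains true under $P^*$ for some sequence $M=M_n\to\infty$ with $M_n\le\sqrt n$. We work under these laws from now on. Note that $h\to0$ and $r/h\to0$.

*Step 3. Comparison of the potentials.* Put $m=n-M$. Let $\varphi^\circ$ be the potential for the first $m$ observations with weights $W_i^\circ=W_i/\sum_{j\le m}W_j>W_i$. Write

$$\varphi^\circ(u)=\max_{i\le m}(u\cdot X_i+p_i^\circ),\qquad\varphi_W(u)=\max_{i\le n}(u\cdot X_i+p_i).$$

We claim that the maximum of $\varphi_W-\varphi^\circ$ on $\overline\Omega$ is attained in the closure of a cell $L_j$ with $j>m$.

Normalize so that $\max_{i\le m}(p_i-p_i^\circ)=0$, and let $i_0$ attain this maximum. Then $\varphi_W\le\varphi^\circ$ on every $L_i$ with $i\le m$. If this inequality held everywhere, $L_{i_0}$ would contain the $i_0$th cell of $\varphi^\circ$, contradicting $W_{i_0}<W_{i_0}^\circ$. So the maximum is positive, and the claim follows.

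After adding a constant to $\varphi_W$, we therefore have an affine function $l$, whose slope lies in $H$, such that

$$l\le\varphi_W\le\varphi^\circ\ \text{ on }\overline\Omega,\qquad\min_{\overline\Omega}(\varphi^\circ-l)=0.\tag{20}$$

Apply to all three functions the same rescaling

$$\psi\longmapsto h^{-2}\big[\psi(U+hz)-\varphi^\circ(U)-hQ(U)\cdot z\big],$$

and denote the results by $l_n\le\Psi_n\le\Psi_n^\circ$. They are defined on $(\overline\Omega-U)/h$.

The first $m$ observations form an ordinary sample independent of $U$, and $W^\circ$ is uniform on its simplex. Lemma 4(c) with mesh $\sqrt{rh}$, Lemma 3 and Step 1 show that $\Psi_n^\circ\to q_U$ in probability. The slope of $l_n$ has norm at most $r/h$, and $l_n$ touches $\Psi_n^\circ$ from below. Hence $l_n\to0$.

It follows that the convex functions $\Psi_n$ are tight. Pass to a subsequence along which $(U,A(U),\Psi_n)$ converges in distribution to $(U,A(U),\Psi)$. Then

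$$0\le\Psi\le q_U.\tag{21}$$

*Step 4. The contradiction.* If convex functions converge to $q_U$, then the images of Lebesgue measure under their gradients converge vaguely to $\lambda/\det A(U)$. Indeed, by monotonicity the preimages of a compact set stay bounded. Apply this to $\Psi_n^\circ$. Since $h^{-d}\sum_{j>m}W_j\to1$ and $r/h\to0$, we obtain

$$(\nabla\Psi_n)_\#\lambda\longrightarrow\frac{\lambda}{\det A(U)}+\delta_0\tag{22}$$

vaguely, in probability. By the same observation, the atom in (22) implies that $\Psi\ne q_U$ almost surely.

By Fatou's lemma, $(\nabla\Psi)_\#\lambda$ is bounded by the right-hand side of (22). Thus the set $\{\nabla\Psi=0\}$ has measure at most one. Outside it, (Q3) gives $\det\nabla^2\Psi\ge\det A(U)$ almost everywhere. Hence, for every $R$,

$$\operatorname{tr}\big(A(U)^{-1}D^2\Psi\big)(B_R)\ge d\,(\lambda(B_R)-1).\tag{23}$$

On the other hand, $E_WD^2\Psi_n=D^2\overline\Phi_n$. For a vector $a$ and a nonnegative $\omega\in C_c(\mathbb R^d)$, put $Y_n=\int\omega\,d(a\cdot D^2\Psi_n\,a)$. By (19), $E_WY_n\to(a\cdot A(U)a)\int\omega\,d\lambda$ in probability. Multiply the inequality
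$$E_W\min(Y_n,t)\le\min(E_WY_n,t)$$
by a nonnegative bounded continuous function of $U$ and take expectations. Letting $n\to\infty$ and then $t\to\infty$, we get

$$E[D^2\Psi\mid U]\le A(U)\lambda.\tag{24}$$

Consider $k=q_U-E[\Psi\mid U]$. By (24), $k$ is convex. By (23), $\operatorname{tr}(A(U)^{-1}D^2k)(\mathbb R^d)\le d$, so $\Delta k$ has finite total mass. Property (Q4), with the radius tending to infinity, shows that $k$ is affine. By (21), $k\ge0=k(0)$, and therefore $k=0$.

Since $\Psi\le q_U$, it follows that $\Psi=q_U$ almost surely. This contradicts the conclusion drawn from (22) and proves Theorem 2. ∎

**Example 2.** Let $f$ be the uniform density on $\Omega$, so that $Q(u)=u$. By Lemma 4, $\mathcal B_n(u)\to u$ almost everywhere in every dimension. By Theorems 1 and 2 and Lemma 2, $\det\nabla\mathcal B_n(U)\to1$ in probability if and only if $d\le2$. Thus the failure in higher dimensions occurs even for a linear quantile map.

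## 3. Final remarks

Characteristics of the estimated distribution are obtained by integrating over the cube. In every dimension, $\widehat f_n$ is concentrated on the convex hull of the sample, and its mean is

$$\int_\Omega\mathcal B_n(u)\,du=E_W\sum_{i=1}^nW_iX_i=\frac1n\sum_{i=1}^nX_i.$$

Under (7), the estimate $\int_\Omega\Phi(\mathcal B_n(u))\,du$ of $E\Phi(X_1)$ is strongly consistent for each bounded continuous $\Phi$. For $d\le2$, Theorem 1 makes this convergence uniform over all Borel functions with $|\Phi|\le1$. For $d\ge3$ and compact support, Theorem 2 excludes such uniformity.

The proof of Theorem 1 works for any bounded open convex set of unit volume in place of the cube. With a disc centered at the origin, the planar estimator is equivariant under rotations as well as translations and dilations.

Two questions remain open. Compactness of the support enters Theorem 2 only in Step 1, and we do not know whether it can be removed. We have also proved no rate in Theorem 1. The matching asymptotics [9] suggest an effective bandwidth of order $\sqrt{\log n/n}$ in the plane, so we expect the convergence there to be only logarithmic.

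## References

1. J. W. Lee, G. L. Shevlyakov and N. O. Vilchevsky, *Estimation of probability characteristics by generalized Bernstein polynomials.* — Zap. Nauchn. Semin. POMI **294** (2002).
2. C. Cheng, *The Bernstein polynomial estimator of a smooth quantile function.* — Statist. Probab. Lett. **24** (1995), 321–330.
3. N. L. Hjort and S. Petrone, *Nonparametric quantile inference using Dirichlet processes.* — In: Advances in Statistical Modeling and Inference, World Scientific (2007); arXiv:2608.08355.
4. D. B. Rubin, *The Bayesian bootstrap.* — Ann. Statist. **9** (1981), 130–134.
5. V. Chernozhukov, A. Galichon, M. Hallin and M. Henry, *Monge–Kantorovich depth, quantiles, ranks and signs.* — Ann. Statist. **45** (2017), 223–256.
6. P. Ghosal and B. Sen, *Multivariate ranks and quantiles using optimal transport: consistency, rates and nonparametric testing.* — Ann. Statist. **50** (2022), 1012–1037.
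7. T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, *Plugin estimation of smooth optimal transport maps.* — Ann. Statist. **52** (2024), 966–998.
8. A. González-Sanz, G. Mordant and S. Sheng, *Empirical optimal transport potentials: fast rates and a functional central limit theorem.* — arXiv:2608.00649 (2026).
9. M. Ajtai, J. Komlós and G. Tusnády, *On optimal matchings.* — Combinatorica **4** (1984), 259–264.
10. L. Ambrosio, F. Stra and D. Trevisan, *A PDE approach to a 2-dimensional matching problem.* — Probab. Theory Related Fields **173** (2019), 433–477.
11. M. Huesmann, F. Mattesini and F. Otto, *There is no stationary cyclically monotone Poisson matching in 2d.* — Probab. Theory Related Fields **187** (2023), 629–656.
12. N. D. Mermin and H. Wagner, *Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models.* — Phys. Rev. Lett. **17** (1966), 1133–1136.
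13. R. Eymard, T. Gallouët and R. Herbin, *Finite volume methods.* — In: Handbook of Numerical Analysis VII, North-Holland (2000).
14. M. Goldman, M. Huesmann and F. Otto, *Quantitative linearization results for the Monge–Ampère equation.* — Comm. Pure Appl. Math. **74** (2021), 2483–2560.
15. R. J. McCann, *Existence and uniqueness of monotone measure-preserving maps.* — Duke Math. J. **80** (1995), 309–323.
16. C. Villani, *Optimal Transport: Old and New.* Springer (2009).
17. R. J. McCann, *A convexity principle for interacting gases.* — Adv. Math. **128** (1997), 153–179.
18. L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions.* CRC Press (1992).
19. J. Kitagawa, Q. Mérigot and B. Thibert, *Convergence of a Newton algorithm for semi-discrete optimal transport.* — J. Eur. Math. Soc. **21** (2019), 2603–2651.
20. L. Devroye and L. Györfi, *Nonparametric Density Estimation: The $L_1$ View.* Wiley (1985).
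21. R. Peyre, *Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.* — ESAIM Control Optim. Calc. Var. **24** (2018), 1489–1501.
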